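# Symmetrize Last: Contrastive PCA Without a Uniformity Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive PCA for positive pairs begins by symmetrizing the cross-covariance of the two views. The resulting method, PCA+, fails under strong background, and PCA++ repairs it with a uniformity constraint. We ask what the symmetrization costs, and find that it can cost almost all of the signal. Against $m$ background spikes of one explicit, bounded strength, every estimator based on the symmetrized matrix has worst-case squared overlap at most $m^{-1+o(1)}$. Yet the leading eigenvectors of the unsymmetrized matrix have exactly the limiting error of PCA++. Averaging the left and right eigenspaces halves the squared tangent of the error angle, and averaging over random orderings of the pairs can lower it further. These formulas need no relation between dimension and sample size and allow backgrounds of any rank. We also determine the critical background strength, find the limit laws at and beyond it, and show that deleting a few singular values restores the original error.

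## 1 Introduction

Technical replicates, repeated scans and augmented images come in pairs that share a signal and differ in their nuisance. Wu, Sun and Yang [15] study how to recover the shared subspace from $n$ such pairs, stacked as $X,X^+\in\mathbb R^{n\times d}$. Two matrices arise:
$$C=\tfrac1nX^\top X^+,\qquad S^+=\tfrac12(C+C^\top).$$
Because $C$ can have complex eigenvalues, they pass immediately to $S^+$. Its leading eigenvectors define PCA+, which a strong background defeats. Adding the uniformity constraint $V^\top(X^\top X/n)V=I$, in a rank-truncated form, gives the robust method PCA++. They conclude that alignment needs uniformity.

We ask whether the weakness of PCA+ is already present in $C$ or is created by passing to $S^+$.

**Why symmetrization matters.** Suppose $d/n\to c$. A background direction $b$ of large variance $\lambda_B$ adds roughly $\sqrt{\lambda_B}\,(fb^\top+bf'^\top)$ to $C$, where $f,f'$ are noise vectors of squared length about $c$. The three vectors are nearly orthogonal, so this term is nearly nilpotent. Its symmetric part, however, has eigenvalues near $\pm\sqrt{c\lambda_B/2}$.

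Our contributions make this intuition precise:

1. **A lower bound for all functions of $S^+$.** A bounded background of finite rank hides the signal from every such estimator (Theorem 3.1).
2. **Exact asymptotics for $C$.** Its leading eigenspace has an error determined by two traces of the nuisance covariance. This error equals that of PCA++ in both regimes of [15] (Theorem 4.1).
3. **A strict improvement on PCA++,** obtained by averaging eigenspaces instead of matrices (Theorem 4.2).
4. **Backgrounds of arbitrary strength.** We find the limit laws from the critical scale onward and give a remedy that uses only $C$ (Theorems 5.1 and 5.2).

### 1.1 Related work

**Aliasing.** Up to centering, $S^+$ is the MANOVA estimator for a twin design. Fan, Johnstone and Sun [10] showed that nuisance spikes create outliers in such estimators. They located these outliers and corrected for them using additional mean squares. Their eigenvector theorem concerns isolated outliers. Our lower bound makes the outliers collide.

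**Asymmetry.** The idea that eigenvalues of an asymmetric matrix can outperform symmetric methods is due to Chen, Cheng and Fan [7], following Tao's work on outliers [14]. Bordenave, Coste and Nadakuditi [4] obtained exact overlaps in sparse matrix completion, using random splitting and averages of left and right eigenvectors. Recent work treats random splitting under heteroscedastic noise [2] and overlaps in rotationally invariant ensembles [5].

The closest work is by Bao, Cheong, Lee and Li [1], who find the outlier eigenvalues of a product of two noisy copies of a signal. They allow non-Gaussian noise with a variance profile. They require $d\asymp n$ and finitely many noise spikes, of variance at most $n^{1/2-\epsilon}$, and their Remark 1.2 leaves general covariances open. For Gaussian data we remove these three restrictions and determine the eigenvectors.

**Techniques.** We control the spectral radius by the characteristic polynomial method of Bordenave, Chafaï and García-Zelada [3], and apply it to adjugates to reach the eigenvectors. Gaussian power series describe large perturbations of i.i.d. matrices in [14]. The Beta law below resembles the law of instrumental variable estimators with irrelevant instruments [11].

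## 2 Contrastive Factor Model

We use the model of [15]:
$$x_i=Aw_i+Bh_i+\varepsilon_i,\qquad x_i^+=Aw_i+Bh_i'+\varepsilon_i',\qquad i=1,\dots,n.$$
All factors and noise vectors are independent standard Gaussians. The signal loading is $A=[\sqrt{\lambda_1}v_1,\dots,\sqrt{\lambda_k}v_k]$, with orthonormal $v_j$ and $\lambda_1\ge\dots\ge\lambda_k=:\lambda$. The background loading $B\in\mathbb R^{d\times m}$ satisfies $A^\top B=0$. Its *spikes* are the nonzero eigenvalues of $BB^\top$.

Let $\mathcal U=\operatorname{span}(A)$, and let $\Sigma$ be the restriction of $I+BB^\top$ to $\mathcal U^\perp$. We write $\theta$ for the largest principal angle between an estimate and $\mathcal U$, so the distance used in [15] is $\sin\theta$. The rank $k$ is fixed, and the other parameters may depend on $n$. Limits are in probability, and $\Rightarrow$ denotes convergence in law.

**Assumption 2.1 (Signal and nuisance scales).** The quantities $1/\lambda$ and $\lambda_1/\lambda$ are bounded, and
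$$\frac{\operatorname{tr}\Sigma^2}{n\lambda^2}\to\gamma<\infty,\qquad \frac{(1+\lambda)\operatorname{tr}\Sigma}{n\lambda^2}\to\eta<\infty,\qquad \|\Sigma\|=o(\lambda\sqrt n).$$

**On this assumption.** It places no separate condition on $d$ or $m$, and $\Sigma$ need not have a limiting spectral distribution. Section 5 shows that the condition on $\|\Sigma\|$ is sharp.

## 3 PCA+: What Symmetrization Loses

Knowing the alignment objective $V\mapsto\operatorname{tr}(V^\top CV)$ is the same as knowing $S^+$. Theorem 3.4 of [15] shows that the top eigenvector of $S^+$ can fail. The next result rules out every other use of this matrix.

**Theorem 3.1 (Resonant background).** *Let $k=1$ and $d/n\to c\in(0,\infty)$, and fix $\lambda>\sqrt c$ and $\epsilon>0$. There is a constant $L=L(\lambda,c,\epsilon)$ such that, for every $m\ge1$, there is a sequence*
$$b_n\to b_*=2\lambda(1+\lambda/c)$$
*with the following property. If all $m$ background spikes equal $b_n$, then*
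$$\limsup_{n\to\infty}\ \sup_{\hat v}\ \inf\ \mathbb E\langle\hat v(S^+),v_1\rangle^2\le L\,m^{-1+\epsilon}.$$
*The supremum is over measurable unit-vector estimators, which may know $\lambda,b_n,m$. The infimum is over the orthonormal signal and background directions.*

At strength $b_*$, the positive background outliers of $S^+$ land on the signal outlier, and their eigenvectors mix. The exponent is sharp: the proof shows that the top $m+1$ eigenvectors together carry a fixed fraction of $v_1$, so a random unit vector in their span has expected squared overlap of order $1/m$.

## 4 Keeping the Asymmetry: Directed PCA and Its Analysis

*Directed PCA* returns the invariant subspace of $C$ belonging to its $k$ eigenvalues of largest modulus. Put
$$T(q)=\frac{q\eta}{1-q\gamma}.$$

**Theorem 4.1 (Exact error).** *Suppose Assumption 2.1 holds.*

*(a) Let $\gamma<1$. The $k$ leading eigenvalues of $C$ can be labeled so that $\hat z_j/\lambda_j\to1$. All others have modulus at most $\lambda(\sqrt\gamma+o_P(1))$. With probability tending to one, directed PCA returns a real subspace, and*
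$$\tan^2\theta\to T(1)=\frac{\eta}{1-\gamma}.$$

*(b) For any $\gamma$ and fixed $t\ge1$, we have $\tan^2\angle(C^tv_k,v_k)\to\eta\sum_{l<t}\gamma^l$.*

Thus, when $\eta>0$, the threshold $\gamma=1$ is sharp for power iteration. At or beyond it, the iteration loses the signal even when started at the truth.

**Remark (Stop-gradient).** Differentiating the alignment objective with the second view's branch frozen, as in [6], gives $CV$. Ascent followed by orthonormalization is then subspace iteration with $I+\alpha C$, where $\alpha>0$ is the step size. In case (a), with probability tending to one, it converges to directed PCA from a generic start. The views must keep their roles, since symmetrizing the loss brings back $S^+$.

The order within each pair is arbitrary, and we can exploit this. For an *orientation* $e\in\{\pm1\}^n$, exchange $x_i$ and $x_i^+$ whenever $e_i=-1$. Let $C_e$ be the resulting cross-covariance, and let $\widehat P_e$ be the orthogonal projector onto its directed PCA subspace. The average of all the matrices $C_e$ is $S^+$. We average the projectors instead.

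**Theorem 4.2 (Symmetrizing last).** *Suppose Assumption 2.1 holds with $\gamma<1$. Fix $\ell\ge2$ and choose $\ell$ orientations independently of the data, any two of which agree on a fraction $q+o_P(1)$ of the pairs. The top-$k$ eigenspace of $\ell^{-1}\sum_e\widehat P_e$ satisfies*
$$\tan^2\theta\to\frac1\ell\,T(1)+\Big(1-\frac1\ell\Big)T(q).$$

Using $C$ and $C^\top$ gives $q=0$. Independent uniform orientations give $q=1/2$. We now specialize to the two regimes of [15].

**I. Fixed aspect ratio regime.** Let $d/n\to c$, with fixed signal spikes and $\lambda>\sqrt c$. Any background with $\|BB^\top\|_F=o(\sqrt n)$ gives $\gamma=c/\lambda^2$ and $\eta=c(1+\lambda)/\lambda^2$. This includes the backgrounds of Theorem 3.1.

**II. Growing-spike regime.** Let $\lambda_1\asymp\lambda\to\infty$ and $d/(n\lambda)\to c_A$, with finitely many background spikes of size $o(\lambda\sqrt n)$. Then $\gamma=0$ and $\eta=c_A$.

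The limits of $\tan^2\theta$ are as follows.

| Method | Regime I | Regime II |
|---|---|---|
| PCA++ [15, Theorems 4.2 and 4.4] | $c(1+\lambda)/(\lambda^2-c)$ | $c_A$ |
| Directed PCA | $c(1+\lambda)/(\lambda^2-c)$ | $c_A$ |
| Average over $C$ and $C^\top$ | $c(1+\lambda)/(2\lambda^2-2c)$ | $c_A/2$ |
| Random orientations ($n\to\infty$, then $\ell\to\infty$) | $c(1+\lambda)/(2\lambda^2-c)$ | $c_A/2$ |

For $c=1$ and $\lambda=1.2$, the four values of $\cos^2\theta$ are $0.17$, $0.17$, $0.29$ and $0.46$.

## 5 Very Strong Backgrounds

Spikes of order $\lambda\sqrt n$ or larger make the limiting error random.

**Theorem 5.1 (Critical and supercritical spikes).** *Let $k=1$ and fix $r\ge1$. Suppose $r$ eigenvalues of $\Sigma$, divided by $\lambda\sqrt n$, tend to $\beta_1,\dots,\beta_r\in(0,\infty]$. Suppose the rest of $\Sigma$ satisfies Assumption 2.1 with $\gamma<1$. Set*
$$\Omega=\operatorname{diag}(1/\beta_i),\qquad [g(w),G(w)]=\sum_{l\ge0}(\sqrt\gamma\,w)^l\,[g_l,G_l],$$
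*where the $[g_l,G_l]$ are independent $r\times(1+r)$ standard Gaussian matrices.*

*(a) The reciprocals of the nonzero eigenvalues of $C/\lambda$ converge in law, as a point process on $\{\gamma|w|^2<1\}$, to the zeros of $(1-w)\det(\Omega-wG(w))$.*

*(b) The eigenvector whose eigenvalue is nearest to $\lambda$ satisfies*
$$\tan^2\theta\Rightarrow T(1)\big(1+\|(\Omega-G(1))^{-1}g(1)\|^2\big).$$
*If every $\beta_i=\infty$, this limit is $T(1)/\mathsf b$ with $\mathsf b\sim\mathrm{Beta}(1/2,r/2)$.*

If all $\beta_i$ are finite, $\det(\Omega-wG(w))$ is positive at $0$ and, with positive probability, negative at $1/2$. If some $\beta_i$ is infinite, it vanishes at $0$. In both cases a spurious eigenvalue overtakes the signal with probability bounded away from zero.

This range matters in practice. The simulations of [15] with $n=500$, $\lambda=10$ and a spike of size $500$ have $\beta\approx2.2$. It can still be handled using only $C$.

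**Theorem 5.2 (Trimming).** *Let $d/n\to c\in(0,\infty)$, with $m$ and the signal spikes fixed and $\lambda>\sqrt c$. Suppose $r$ background spikes diverge, at arbitrary rates, and the others stay bounded. Set the $2r$ largest singular values of each $C_e$ to zero. Then the conclusions of Theorems 4.1(a) and 4.2 hold with the constants of Regime I.*

Exactly $2r$ singular values diverge, so one may equivalently delete those above a sufficiently large constant.

## 6 Discussion and Future Work

**The role of uniformity.** The conclusion of [15] holds in a stronger form than was proved there: no processing of the symmetric alignment objective is robust to background. But the missing information need not come from a uniformity constraint. In the regimes above, the discarded antisymmetric part of $C$ supplies enough to outperform PCA++.

**Limitations and future work.** We do not claim optimality among all functions of the data. Without background, for example, PCA on $x_i+x_i^+$ already works when $2\lambda>\sqrt c$. Our converse for $\gamma\ge1$ concerns power iteration and does not cover every eigenvector of $C$. Non-Gaussian data and overlapping signal and background subspaces remain to be treated.

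# Appendix

## A Proofs

### A.1 Proof of Theorem 3.1

Notation in this subsection is local. Write $v=v_1$ and assume $\epsilon<1$.

**Step 1: Reduction to eigenspaces.** Fix the directions and rotate them by a Haar matrix $O$. The infimum is at most $\mathbb E\langle\hat v(OS^+O^\top),Ov\rangle^2$. Given $S^+$, replace $O$ by $OO'$, where $O'$ acts by independent Haar orthogonal matrices on the eigenspaces $E$ of $S^+$. This preserves both the law of $O$ and the input of the estimator. For a unit vector $a$,
$$\mathbb E_{O'}\langle a,O'v\rangle^2=\sum_E\frac{\|P_Ea\|^2\|P_Ev\|^2}{\dim E}\le\max_E\frac{\|P_Ev\|^2}{\dim E}.\tag{1}$$
It suffices to bound the expectation of this maximum. Take $v$ and the background directions as coordinates $0,1,\dots,m$.

**Step 2: The Schur complement.** Put
$$\mathcal Y=\frac1{\sqrt{4n}}\begin{pmatrix}X+X^+\\X-X^+\end{pmatrix}=[U,Z],\qquad D=\operatorname{diag}(I_n,-I_n),$$
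where $U$ has $m+1$ columns. Then $S^+=\mathcal Y^\top D\mathcal Y$, and the columns of $\mathcal Y$ are independent Gaussians. The entries of $Z$ are i.i.d. with variance $1/(2n)$. Column $i$ of $U$ has covariance $R_i/(2n)$, where
$$R_0=R=\operatorname{diag}((1+2\lambda)I_n,I_n),\qquad R_i=(1+b_n)I\quad(i\ge1).$$

Write $\langle\cdot\rangle=\operatorname{tr}(\cdot)/(2n)$ and $M=Z^\top DZ$, and define
$$K(z)=(D-ZZ^\top/z)^{-1}=D+DZ(z-M)^{-1}Z^\top D,\qquad \Phi(z)=z-U^\top K(z)U.$$
The upper left block of $(z-S^+)^{-1}$ is $\Phi(z)^{-1}$. For real $z$, we have $K_1:=-\partial_zK\succeq0$.

Let $\alpha=c/2$, and take $\psi,\delta,z_+$ from Lemma B.1. Set $\delta_*=\alpha/(\alpha+\lambda)$ and $z_*=\psi(\delta_*)$. Since
$$\delta_*^2\psi'(\delta_*)<-\alpha+\alpha^2/\lambda^2<0,$$
we have $z_*>z_+$ and $\delta(z_*)=\delta_*$. Fix a small closed interval $J\subset(z_+,\infty)$ centered at $z_*$.

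Consider also $K(z,t)=(D-t-ZZ^\top/z)^{-1}$ and $M_t=Z^\top(D-t)^{-1}Z$, for $z\in J$ and small real $t$. Let $\zeta_i$ be row $i$ of $Z$, and form $M_t^{(i)}$ without that row. Schur's formula gives
$$1/K_{ii}=D_{ii}-t-\zeta_i^\top(z-M_t^{(i)})^{-1}\zeta_i .$$
By Lemma B.1 and $\|M_t-M\|=O(|t|)\|Z\|^2$, the resolvents of $M_t$ and $M_t^{(i)}$ are bounded with probability tending to one. The last quadratic form is therefore $\delta_n+o_P(1)$, where $\delta_n=\langle(z-M_t)^{-1}\rangle$. By exchangeability and boundedness, the averages $k_\pm$ of $K_{ii}$ over the two blocks satisfy
$$k_\pm=(\pm1-t-\delta_n)^{-1}+o_P(1).$$
The same argument applies to nonreal $z$ when $t=0$. Using $z=\psi(\delta)$, at $t=0$ we obtain
$$\langle K\rangle\to\frac{\delta}{1-\delta^2},\qquad z-\langle KR\rangle\to\frac\alpha\delta-\frac\lambda{1-\delta}.\tag{2}$$

We also have $k_--k_+-2k_+k_-\to0$ near $(z_*,0)$. The second derivatives of this expression are bounded with probability tending to one, so its first derivatives tend to zero. This gives $\partial k_+/k_+^2-\partial k_-/k_-^2\to0$ for both $\partial_z$ and $\partial_t$. Since $\partial_tK=K^2$, at $(z_*,0)$ we get
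$$\langle K^2R\rangle=\omega\langle K^2\rangle+o_P(1),\qquad\langle K_1R\rangle=\omega\langle K_1\rangle+o_P(1),\tag{3}$$
with the same constant $\omega=\lim\big((1+2\lambda)k_+^2+k_-^2\big)/(k_+^2+k_-^2)\in[1,1+2\lambda]$.

**Step 3: Tuning the resonance.** The function $z-\langle KR\rangle$ has derivative at least $1$ on $J$, and its limit vanishes at $z_*$. With probability tending to one it has a unique zero $\hat z\in J$, and $\hat z\to z_*$. By (2),
$$\hat\sigma:=\frac{\hat z}{\langle K(\hat z)\rangle}\to1+\frac{\alpha(1-\delta_*^2)}{\delta_*^2}=1+b_*=:\sigma .$$

Restrict to an event of probability tending to one on which $\hat z$ exists, $\|Z\|$ and $\sup_J\|K\|$ are bounded, and $\langle K\rangle$ is bounded below on $J$ by a positive constant. By the resolvent identity, $K(z)$ is Lipschitz in $Z$ there, for the Frobenius norm. Hence $\hat z$, $\hat\sigma$ and the normalized traces used below are $O(n^{-1/2})$-Lipschitz. Extend them to all $Z$ with the same Lipschitz constants. By Gaussian concentration, each is within $O_P(1/n)$ of its median.

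Define $1+b_n$ to be the median of $\hat\sigma$. This is not circular, because the law of $Z$ does not involve $b_n$. Then $b_n\to b_*$, and $\mathbb E[\Phi(\hat z)\mid Z]=O_P(1/n)$.

**Step 4: Eigenvalues outside $J$.** By (2) and concentration of quadratic forms, for nonreal $z$,
$$v^\top(z-S^+)^{-1}v\to\mathcal G(z)=\frac{\delta(1-\delta)}{(\alpha+\lambda)(\delta_*-\delta)}.$$
So the spectral measure of $v$ converges weakly to the measure with transform $\mathcal G$. Recall that $\psi(\delta(z))=z$, $\psi(\infty)=0$ and $\psi(\delta_*)=z_*$. Hence $\mathcal G$ stays bounded near each real point other than $0$ and $z_*$, and the limit has no atom at such a point. It does have an atom at $z_*$, whose mass does not depend on $m$.

An atom at $0$ requires $\delta\to\infty$ as $z\to0$ vertically. Then $z\delta\to\alpha-1$, so the mass is $(\alpha-1)/(\alpha+\lambda)$, which forces $\alpha>1$. In that case
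$$\mathcal Y\mathcal Y^\top\succeq ZZ^\top\succeq\big((\sqrt\alpha-1)^2-o_P(1)\big)I.$$
The nonzero eigenvalues of $S^+$, which are those of $D\mathcal Y\mathcal Y^\top$, then stay away from $0$. The kernel has dimension at least $d-2n\to\infty$.

In every case, eigenspaces with eigenvalue outside $J$ contribute $o_P(1)$ to the maximum in (1).

**Step 5: Eigenvalues in $J$.** Pass to a subsequence along which $\langle K_1\rangle\to h$, $\langle K^2\rangle\to s_2$ and $\langle KRKR\rangle$ converges, all evaluated at $\hat z$. Here $s_2>0$ by (2). By (3),
$$\Phi'(\hat z)\to\mathsf A=\operatorname{diag}(a_0,a_1I_m),\qquad a_0=1+\omega h,\quad a_1=1+\sigma h.$$

Given $Z$, any linear combination of entries of $W_n=-\sqrt{2n}\,\Phi(\hat z)$ is a Gaussian quadratic form plus a constant. Its mean is $o_P(1)$, and its matrix in standard Gaussian coordinates has norm $O_P(n^{-1/2})$. Hence $W_n\Rightarrow W$, a symmetric matrix with independent centered Gaussian entries of variances $(1+1_{i=j})\lim\langle KR_iKR_j\rangle$.

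Take a unit eigenvector of $S^+$ with eigenvalue $z\in J$, and let $x$ be its first $m+1$ coordinates. Block elimination gives $\Phi(z)x=0$ and $x^\top\Phi'(z)x=1$. As $\Phi'\succeq I$, we have $|z-\hat z|\le\|\Phi(\hat z)\|=O_P(n^{-1/2})$. Uniformly over these eigenvectors,
$$\big(\sqrt{2n}(z-\hat z)\mathsf A-W_n\big)x=o_P(1),\qquad x^\top\mathsf Ax=1+o_P(1).$$

Let $\pi$ be the largest squared zeroth coordinate of a unit eigenvector of $\widetilde W=\mathsf A^{-1/2}W\mathsf A^{-1/2}$. This matrix almost surely has simple spectrum, and $a_0\ge1$. Therefore the limit superior of the expected maximum in (1) is at most $\mathbb E\pi$.

Up to a scalar factor,
$$\widetilde W=\begin{pmatrix}\phi/\sqrt m&\sqrt{\tau/m}\,g^\top\\ \sqrt{\tau/m}\,g&H\end{pmatrix},\qquad \tau=\frac{\omega(1+\sigma h)}{\sigma(1+\omega h)}\in[1/\sigma,1].$$
Here $H$ is GOE with off-diagonal variance $1/m$, $g$ is standard Gaussian, and $\phi$ is centered Gaussian with variance at most $2\sigma^2$. They are independent. The range of $\tau$ follows from $1\le\omega\le\sigma$.

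By Lemma B.2 and orthogonal invariance, the following holds with probability $1-O(1/m)$. We have $\|\widetilde W\|\le5$ and, for all $|\operatorname{Re}z|\le5$ with $\operatorname{Im}z=m^{-1+\epsilon}$,
$$1/(z-\widetilde W)^{-1}_{00}=z-\tau s(z)+O(m^{-\epsilon/4}).$$
Moreover $|z-\tau s|=|1/s+(1-\tau)s|\ge\tau\ge1/\sigma$. An eigenvector with eigenvalue $\operatorname{Re}z$ has squared zeroth coordinate at most $\operatorname{Im}z\,|(z-\widetilde W)^{-1}_{00}|$. Thus $\mathbb E\pi\le Lm^{-1+\epsilon}$, with $L$ independent of $m$ and of the subsequence. ∎

### A.2 Notation for the remaining proofs

Divide the data by $\sqrt\lambda$, and let $C$ and $\Sigma$ now denote the rescaled matrices. Use the basis $v_1,\dots,v_k$ followed by eigenvectors of $\Sigma=\operatorname{diag}(\sigma_i)$. Then
$$X=[Y,Z\Sigma^{1/2}],\qquad X^+=[Y',Z'\Sigma^{1/2}],$$
where $Z,Z'$ are independent standard Gaussian matrices, independent of $(Y,Y')$.

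It suffices to argue along subsequences. We may therefore assume
$$\gamma_n:=\operatorname{tr}\Sigma^2/n\to\gamma,\qquad \operatorname{tr}\Sigma/n\to\kappa,\qquad \|\Sigma\|=o(\sqrt n),$$
together with $\lambda_a/\lambda\to\mu_a$ and $(1+\lambda_a)/\lambda\to\nu_a$. The entries of the columns $y_a,y_a'$ have limiting variance $\nu_a$ and covariance $\mu_a$. Put $\eta_a=\kappa\nu_a/\mu_a^2$, so that $\eta_a\le\eta_k=\eta$ and $\mu_a\ge\mu_k=1$. Define
$$N=Z'\Sigma Z^\top/n,\qquad\Theta_j=n^{-1/2}N^j,\qquad\Xi_j=n^{-1}\Sigma^{1/2}Z^\top N^j.$$

We condition on the orientations, and an index $e$ denotes the same object under orientation $e$. For two orientations $e,f$, let $P=\operatorname{diag}(1_{e_i=f_i})$ and suppose $\operatorname{tr}P/n\to q$. We allow $e=f$, in which case $q=1$.

### A.3 Two lemmas

**Lemma A.1 (Moments).** *Fix $j,l\ge0$, and let $\Gamma$ be a bounded deterministic diagonal matrix.*

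1. $\limsup\mathbb E(\operatorname{tr}N^j)^2\le4j^2\gamma^j$ *for* $j\ge1$.
2. $\operatorname{tr}(\Theta_j^\top\Theta_l)\to1_{j=l}\gamma^j$.
3. $\operatorname{tr}(\Gamma\,\Xi_j^{e\top}\Xi_l^f)=1_{j=l}\,\kappa(q\gamma)^j\operatorname{tr}(P\Gamma)/n+o_P(1)$.
4. $\|\Theta_j\|\to0$ *and* $\|\Xi_j\|\to0$.

*Proof.* Draw a trace as a cycle whose edges are the Gaussian matrices. Its vertices alternate between sample indices and feature indices, and carry diagonal weights. The normalizations can be distributed so that each vertex is of one of two kinds:

- An *ordinary* vertex lies between $Z_e$ and $Z_e'$ for the same $e$. Its weight is $I/\sqrt n$ or $\Sigma/\sqrt n$.
- A *special* vertex lies where a $\Theta$ or $\Xi$ meets a transposed one. Its weight is $I/n$, $\Gamma/n$ or $\Sigma/n$.

By Wick's formula, the expectation of a product of traces is a finite sum over pairings of the edges. A pairing glues the vertices into classes. Each class contributes the trace of the product of its weights. Sample classes also include the covariances of the paired edges, which are $0$, $I$, $P$ or $I-P$.

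A lone ordinary vertex contributes $0$, since its two edges are independent. A lone special vertex, or a class of two ordinary vertices, contributes $O(1)$. Every other class contributes $o(1)$. Indeed, all weights have operator norm $o(1)$, ordinary weights have bounded Frobenius norm, and special weights have bounded trace norm.

So only pairings in which special vertices are alone and ordinary vertices come in twos survive. These pairings are rigid. The two edges at a special vertex must be paired. If two paired edges end at ordinary vertices, the other two edges at those vertices must be paired.

For (1), the partner of one edge in each of the two cycles determines the pairing. There are at most $4j^2$ choices, and each surviving one contributes $\gamma_n^j$.

For (3), the two special vertices split the cycle into paths with $2j+1$ and $2l+1$ edges. Starting from the special feature vertex, rigidity pairs these paths edge by edge, which requires $j=l$. The special vertices contribute $\operatorname{tr}\Sigma/n$ and $\operatorname{tr}(P\Gamma)/n$. There are $j$ further feature classes, each contributing $\gamma_n$, and $j$ further sample classes, each contributing $\operatorname{tr}P/n$. In the second moment, rigidity pairs each cycle within itself, so the variance tends to zero.

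The same argument proves (2) for $j,l\ge1$. The remaining cases are trivial or follow from (1).

For (4), the cycles of $\operatorname{tr}\big((\Xi_j^\top\Xi_j)^2\big)$ and, for $j\ge1$, of $\operatorname{tr}\big((\Theta_j^\top\Theta_j)^2\big)$ have four special vertices. Rigidity starting from one of them glues two others together. No pairing survives, so the expectations tend to zero. Finally, $\|\Theta_0\|=n^{-1/2}$. ∎

Given $Z,Z'$, the bilinear form below has mean $1_{a=b}\operatorname{tr}(\Gamma\,\Xi_j^{e\top}\Xi_l^f)$, where $\Gamma$ is diagonal and equals $\nu_a+o(1)$ wherever $e_i=f_i$. Its variance is $O(\|\Xi_j^e\|^2\|\Xi_l^f\|_F^2)=o_P(1)$. Hence
$$\langle\Xi_j^ey'_{e,a},\ \Xi_l^fy'_{f,b}\rangle\to1_{a=b}\,1_{j=l}\;\kappa\nu_aq\,(q\gamma)^j.\tag{4}$$
Similarly, parts (1) and (2) give
$$Y^\top N^jY'/n\to1_{j=0}\operatorname{diag}(\mu_a).\tag{5}$$

**Lemma A.2 (Resolvent).** *Let $\gamma\rho^2<1$. With probability tending to one, $Q(w)=(I-wN)^{-1}$ exists for all $|w|\le\rho$. Moreover,*
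$$\sum_{j\ge0}\rho^{2j}\big(\|\Theta_j\|_F^2+\|\Xi_j\|_F^2\big)=O_P(1).$$

*Proof.* Let $N_0$ be a square submatrix of $N$, and let $M$ be deterministic. The Laplace and Cauchy–Binet expansions give
$$\det(M-wN_0)=\sum_j\Big(\frac{-w}n\Big)^j\sum_{|\mathcal I|=|\mathcal J|=|\mathcal L|=j}\pm\det M_{\mathcal I^c,\mathcal J^c}\Big(\prod_{i\in\mathcal L}\sigma_i\Big)\det Z'_{\mathcal I,\mathcal L}\det Z_{\mathcal J,\mathcal L}.$$
The products of Gaussian minors are orthogonal in $L^2$, with second moment $(j!)^2$. Also $\sum_{|\mathcal L|=j}\prod_{i\in\mathcal L}\sigma_i^2\le(n\gamma_n)^j/j!$. With $x=\gamma_n|w|^2<1$, it follows that
$$\mathbb E|\det(M-wN_0)|^2\le\sum_jx^j\,\frac{j!}{n^j}\sum_{|\mathcal I|=|\mathcal J|=j}(\det M_{\mathcal I^c,\mathcal J^c})^2.$$
If $M$ is an identity matrix, the inner sum is at most $\binom nj$. If $M$ is $I_n$ with row $a$ and column $b\ne a$ deleted, it equals $\binom{n-2}{j-1}$. Therefore $\chi_n(w)=\det(I-wN)$ and the adjugate satisfy
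$$\mathbb E|\chi_n(w)|^2\le\frac1{1-x},\qquad\mathbb E\|\operatorname{adj}(I-wN)\|_F^2\le\frac n{(1-x)^2}.\tag{6}$$

Write $N=\sum_i\sigma_iz_i'z_i^\top/n$, and let $N^{(i)}$ omit term $i$. The Sherman–Morrison formula gives the polynomial identity
$$z_i^\top\operatorname{adj}(I-wN)=z_i^\top\operatorname{adj}(I-wN^{(i)}).$$
Since $z_i$ is independent of $N^{(i)}$, applying (6) to $N^{(i)}$ yields
$$\mathbb E\|\Sigma^{1/2}Z^\top\operatorname{adj}(I-wN)\|_F^2\le\frac{n\operatorname{tr}\Sigma}{(1-x)^2}.\tag{7}$$

By (6) and Montel's theorem, $\chi_n$ is tight among analytic functions on $\{\gamma|w|^2<1\}$. Let $(\chi,(t_j))$ be a subsequential limit in law of $(\chi_n,(\operatorname{tr}N^j)_j)$. Lemma A.1 gives $\mathbb Et_j^2\le4j^2\gamma^j$, so $\sum_jt_jw^j/j$ converges almost surely on this domain. Newton's identities pass to the limit and show that $\chi=\exp(-\sum_jt_jw^j/j)$, which has no zeros.

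Hence $\sup_{|w|\le\rho}1/|\chi_n(w)|=O_P(1)$. Now write $Q=\operatorname{adj}(I-wN)/\chi_n$, integrate (6) and (7) over $|w|=\rho$, and apply Parseval's identity. ∎

Let $u,h$ be independent centered Gaussian vectors with bounded covariances, independent of $Z,Z'$. Lemma A.2 and the conditional Markov inequality give
$$\sum_j\rho^{2j}\big(\|\Theta_ju\|^2+|h^\top\Theta_ju|^2+\|\Xi_ju\|^2\big)=O_P(1).\tag{8}$$
Power series with these coefficients thus have uniformly small tails on smaller discs, and we may take their limits term by term. This also covers $y_a^\top N^ju/n$, whose modulus is at most $n^{-1/2}\|y_a\|\,\|\Theta_ju\|$.

### A.4 Proof of Theorems 4.1 and 4.2

Split $C$ into blocks along $\mathcal U\oplus\mathcal U^\perp$, and write $W=C_{22}$. The matrices $W$ and $N$ have the same nonzero eigenvalues, and
$$C_{11}=Y^\top Y'/n,\qquad W^jC_{21}=\Xi_jY',\qquad C_{12}W^jC_{21}=Y^\top N^{j+1}Y'/n.$$

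**Power iteration.** Expanding $C^t$ in blocks and using (5) gives
$$C^tv_k=v_k+\sum_{l<t}\Xi_ly_k'+o_P(1).$$
Theorem 4.1(b) follows from (4).

**Eigenvalues.** Let $\sqrt\gamma<r_0<1$. By Lemma A.2, with probability tending to one, $z-W$ is invertible on $|z|\ge r_0$. The eigenvalues of $C$ there are the zeros of $\det\Phi$, where
$$\Phi(z)=z-C_{11}-C_{12}\,\xi(z),\qquad\xi(z)=(z-W)^{-1}C_{21}=\sum_{l\ge0}z^{-l-1}\Xi_lY'.$$
By (5) and (8), uniformly on this region,
$$\Phi(z)=z-\operatorname{diag}(\mu_a)+o_P(1),\qquad\|\xi(z)\|=O_P(1).$$
Rouché's theorem gives exactly $k$ eigenvalues there, converging to the $\mu_a$. This set is closed under conjugation, so its invariant subspace is real. Since $r_0>\sqrt\gamma$ was arbitrary, the eigenvalue claims follow.

**The invariant subspace.** Take a contour around $[1,\mu_1]$ that lies, with its interior, in $|z|>r_0$. The associated Riesz projector $\Pi$ satisfies
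$$\Pi v_a=\frac1{2\pi i}\oint\begin{pmatrix}I\\\xi(z)\end{pmatrix}\Phi(z)^{-1}\mathbf e_a\,dz=v_a+\xi_a+o_P(1),$$
where $\xi_a=\xi(\mu_a)\mathbf e_a\in\mathcal U^\perp$. The same holds for each orientation. By (4) and (8),
$$\langle\xi_a^e,\xi_b^f\rangle\to1_{a=b}\,T_a(q),\qquad T_a(q)=\frac{q\eta_a}{1-q\gamma/\mu_a^2}.\tag{9}$$
With $e=f$, this shows that the principal angles have limiting squared tangents $T_a(1)$. Since $T_a(q)\le T_k(q)=T(q)$, Theorem 4.1(a) follows.

**Averaging.** Put $u_a^e=v_a+\xi_a^e$. By (9), in operator norm,
$$\frac1\ell\sum_e\widehat P_e=\sum_a\frac1\ell\sum_e\frac{u_a^eu_a^{e\top}}{1+T_a(1)}+o_P(1).$$
Vectors with different $a$ are asymptotically orthogonal. For fixed $a$, their pairwise cosines tend to $\varrho_a=(1+T_a(q))/(1+T_a(1))>0$.

The $a$-th summand therefore has one limiting eigenvalue $(1+(\ell-1)\varrho_a)/\ell>1/\ell$, with eigenvector asymptotically parallel to $\sum_eu_a^e$. Its other limiting eigenvalues are at most $(1-\varrho_a)/\ell<1/\ell$.

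So the top-$k$ eigenspace is asymptotically spanned by the vectors $v_a+\ell^{-1}\sum_e\xi_a^e$. By (9), their squared tangents tend to $T_a(1)/\ell+(1-1/\ell)T_a(q)$, which is largest at $a=k$. ∎

### A.5 Proof of Theorem 5.1

Separate the $r$ large coordinates, whose rescaled variances form a diagonal matrix $\Lambda$:
$$X=[Y,H\Lambda^{1/2},Z\Sigma^{1/2}],\qquad X^+=[Y',H'\Lambda^{1/2},Z'\Sigma^{1/2}].\tag{10}$$
Here $H,H'$ are further independent standard Gaussian matrices, and $\Sigma$ is the remaining covariance. Write $Y=y$, $Y'=y'$ and $\nu=\nu_1$.

Take the Schur complement of the last block in $I-wC$. Multiply it on the left by $\operatorname{diag}(1,\sqrt n\Lambda^{-1/2})$ and on the right by $\operatorname{diag}(1,\Lambda^{-1/2})$. With $Q=Q(w)$, the result is
$$\Psi_n(w)=\begin{pmatrix}1-w\,y^\top Qy'/n&-w\,y^\top QH'/n\\-w\,H^\top Qy'/\sqrt n&\sqrt n\Lambda^{-1}-w\,H^\top QH'/\sqrt n\end{pmatrix}.$$

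Given everything except $H$, the matrices $H^\top\Theta_l[y',H']$ are jointly Gaussian. By parts (2) and (4) of Lemma A.1, their covariances converge to those of $\gamma^{l/2}[\sqrt\nu\,g_l,G_l]$. Also $y^\top N^lH'/n\to0$. Together with (5) and (8), this gives, locally uniformly,
$$\Psi_n(w)\Rightarrow\begin{pmatrix}1-w&0\\-w\sqrt\nu\,g(w)&\Omega-wG(w)\end{pmatrix}.$$
The matrix $\Omega-G(1)$ is almost surely invertible, so the limiting determinant is not identically zero. Lemma A.2 and Hurwitz's theorem prove (a).

The zero at $w=1$ is simple. Thus, with probability tending to one, $\det\Psi_n$ has a simple real zero $w_n\to1$. Its kernel vector $(1,x_n)$ satisfies
$$x_n\Rightarrow\sqrt\nu\,(\Omega-G(1))^{-1}g(1).$$
The corresponding eigenvector of $C$ is
$$\Big(1,\ \ \Lambda^{-1/2}x_n,\ \ \sum_lw_n^{l+1}\Xi_l\,(y'+H'x_n)\Big).$$
Its middle block tends to zero. As in (4), the Gram matrix of the columns of $\sum_lw_n^{l+1}\Xi_l[y',H']$ tends to $\kappa(1-\gamma)^{-1}\operatorname{diag}(\nu,I_r)$. The last block therefore has squared norm $\kappa(\nu+\|x_n\|^2)/(1-\gamma)+o_P(1)$. Since $\eta=\kappa\nu$, this proves the limit in (b).

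If $\Omega=0$, the vector $(1,-G(1)^{-1}g(1))$ spans the kernel of an $r\times(r+1)$ matrix with i.i.d. centered Gaussian entries. This kernel is a uniformly random line. The squared first coordinate of its unit vector is $\mathrm{Beta}(1/2,r/2)$, which gives the last claim. ∎

### A.6 Proof of Theorem 5.2

Use (10), with $\Lambda$ holding the diverging variances. Let $E$ be the $d\times r$ matrix of these coordinate directions. Let $X_0,X_0^+$ be the data with these coordinates set to zero, and put $C_0=X_0^\top X_0^+/n$. Then $\|C_0\|=O_P(1)$.

**Step 1: Trimming is a compression.** With $J=H^\top H'/n\to0$, we have
$$\Delta:=C-C_0=\Big[E,\tfrac1nX_0^\top H'\Big]\begin{pmatrix}\Lambda^{1/2}J\Lambda^{1/2}&\Lambda^{1/2}\\\Lambda^{1/2}&0\end{pmatrix}\Big[E,\tfrac1nX_0^{+\top}H\Big]^\top .$$
The middle matrix has inverse
$$\begin{pmatrix}0&\Lambda^{-1/2}\\\Lambda^{-1/2}&-J\end{pmatrix}\to0.$$
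Up to $o_P(1)$, the outer factors are $[E,F]$ and $[E,F']$, where $F=\Sigma^{1/2}Z^\top H'/n$ and $F'=\Sigma^{1/2}Z'^\top H/n$ are padded with zeros. Both Gram matrices tend to $\operatorname{diag}(I,\kappa I)$, with $\kappa=c/\lambda>0$. So $\Delta$ has rank $2r$ with probability tending to one, and $\|\Delta^\dagger\|\to0$.

Let $P_L,P_R$ project off the top $2r$ left and right singular vectors of $C$. The trimmed matrix is $\widetilde C=P_LCP_R$. The $(2r+1)$-st singular value of $C$ is at most $\|C_0\|$, so $\|P_L\Delta\|$ and $\|\Delta P_R\|$ are at most $2\|C_0\|$. Consequently
$$P_L\Delta\Delta^\dagger\to0,\qquad \Delta^\dagger\Delta P_R\to0,\qquad P_L\Delta P_R=(P_L\Delta)\Delta^\dagger(\Delta P_R)\to0.$$
Since the ranks match, the first two limits identify $P_L$ and $P_R$ up to $o_P(1)$. Thus, in operator norm,
$$\widetilde C=(I-FF^\top/\kappa)\,C_0\,(I-F'F'^\top/\kappa)+o_P(1).$$

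**Step 2: The compression preserves the signal.** Let $C_{11},C_{12},C_{21},W$ now be the blocks of $C_0$. For each $j\ge0$, the following matrices tend to zero:

- $F'^\top W^j[C_{21},F]=H^\top N^{j+1}[Y',H']/n$, by (8).
- $F^\top W^jC_{21}$ and $F^\top W^{j+1}F$, as in (4), since $F=\Xi_0H'$.
- $C_{12}W^jF'$ and $F'^\top W^{j+1}F'$, by exchanging the views.
- $F^\top W^jF'$, whose entries are centered Gaussians of variance $O_P(1/n)$ given everything except $H$.

Put $U=[F,WF']$ and $U'=-[W^\top F,F']/\kappa$. By this list, the blocks of $\widetilde C$ are $C_{11}$, $C_{12}$, $C_{21}$ and $W+UU'^\top$, up to $o_P(1)$. The list also gives $U'^\top W^j[U,C_{21}]\to0$ for every $j$.

Fix $r_0>\sqrt\gamma$. Lemma B.3 and Cauchy's estimates then give $U'^\top(z-W)^{-1}[U,C_{21}]\to0$, uniformly on $|z|\ge r_0$. By the Woodbury identity, $(z-W-UU'^\top)^{-1}$ is bounded in probability there, and
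$$(z-W-UU'^\top)^{-1}C_{21}=(z-W)^{-1}C_{21}+o_P(1).$$

Hence the functions $\Phi$ and $\xi$ of Section A.4 are the same for $\widetilde C$ and $C_0$, up to a uniform $o_P(1)$. This holds for each orientation, and the rest of Section A.4 applies unchanged. ∎

## B Preliminary Lemmas

We use the following known results.

**Lemma B.1** ([12, 13] and [9]; see also [10, Theorems 2.3 and 2.4]). *Let $D$ be diagonal with entries $\pm1$, of which $n+O(1)$ have each sign. Let $Z$ have $p$ columns and i.i.d. $\mathcal N(0,1/(2n))$ entries, with $p/(2n)\to\alpha\in(0,\infty)$. Put*
$$M=Z^\top DZ,\qquad\psi(\delta)=\frac\alpha\delta+\frac\delta{1-\delta^2},\qquad z_+=\min_{0<\delta<1}\psi(\delta).$$
*Then $\lambda_{\max}(M)\le z_++o_P(1)$. For nonreal $z$ and for $z>z_+$, we have $\frac1{2n}\operatorname{tr}(z-M)^{-1}\to\delta(z)$, where $\psi(\delta(z))=z$. For $z>z_+$, the value $\delta(z)$ is the root in $(0,1)$ at which $\psi'<0$.*

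**Lemma B.2** (Local semicircle law [8, Theorem 2.1]). *Let $H$ be an $m\times m$ GOE matrix with off-diagonal variance $1/m$, and let $s(z)$ solve $s+1/s=z$ with $|s|\le1$. Fix $\epsilon\in(0,1)$. With probability $1-O(1/m)$,*
$$|(z-H)^{-1}_{11}-s(z)|\le m^{-\epsilon/4}$$
*for all $z$ with $|\operatorname{Re}z|\le5$ and $\operatorname{Im}z=m^{-1+\epsilon}$.*

**Lemma B.3** (Special case of [1, Proposition 3.1]). *Let $Z,Z'$ be independent $n\times p$ standard Gaussian matrices, with $p/n\to c\in(0,\infty)$. Let $\Sigma\succeq I$ have bounded norm, with $\Sigma-I$ of bounded rank. For every $\epsilon>0$,*
$$\sup_{|z|\ge\sqrt c+\epsilon}\big\|\big(z-\Sigma^{1/2}Z^\top Z'\Sigma^{1/2}/n\big)^{-1}\big\|=O_P(1).$$
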